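# A short proof that the mean and c-statistic identify a distribution of risks

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of a result of Sadatsafavi, Lee, and Petkau: in a family of continuous, strictly increasing cumulative distribution functions (CDFs) on [0,1] whose members are determined by any two quantiles, the members are also determined by their mean and c-statistic. These two summaries fix the endpoints of the integrated quantile function and the area under it. Two such curves must therefore meet a third time, and Rolle's theorem yields two shared quantiles. The proof needs no density, no integration by parts, and no bounding of integrals.

### Background

Planning a validation study for a risk prediction model often requires the distribution of risks in the target population, while published reports may give only the outcome prevalence and the c-statistic. A practical solution is to choose a parametric family and find the member that matches these two numbers. This raises the question of whether more than one member can match.

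Sadatsafavi, Lee, and Petkau (2024) showed that the match is unique if any two quantiles determine a member of the family. Theirs is the only earlier proof of this statement that we know of. It writes the c-statistic as a double integral of the case and control densities, and reduces this to the integral of the squared CDF through integration by parts and a change of variable. It then shows that two competing CDFs would cross exactly once, and bounds the difference of their squares separately on each side of the crossing.

Both stages become shorter if we work with the integral of the quantile function, known in economics as the generalized Lorenz curve (Shorrocks 1983). The ingredients are not new. The relation between the area under this curve and the c-statistic, equation (1) below, appears in Wei et al. (2020, Appendix B) and, in terms of the cumulative accuracy profile, in Engelmann, Hayden, and Tasche (2003). That vanishing integrals force a function to have zeros is a classical principle; see, for example, Karlin and Novikoff (1963). Our contribution is to notice that together they reduce the identification result to a few lines. We prove (1) directly, so none of these works is needed to follow the argument.

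### Notation and definitions

Let $F$ be a continuous, strictly increasing CDF on $[0,1]$, with $F(0)=0$ and $F(1)=1$. Its quantile function $Q_F:=F^{-1}$ is continuous on $[0,1]$. We represent an individual by a rank $U\sim\text{Uniform}(0,1)$, a risk $\pi=Q_F(U)$, which has CDF $F$, and a response $Y\mid U\sim\text{Bernoulli}(\pi)$. The individual is a case if $Y=1$ and a control if $Y=0$. With subscripts 1 and 2 denoting two independent individuals, the mean and c-statistic of $F$ are

$$m:=\mathbb{E}(\pi)=P(Y=1),\qquad c:=P(\pi_2>\pi_1\mid Y_2=1,\,Y_1=0).$$

A family of such CDFs is *quantile-identifiable* if two members $F$ and $G$ are equal whenever $Q_F(u)=Q_G(u)$ at two distinct levels $u\in(0,1)$. Examples are the beta (Shih 2015), logit-normal, and probit-normal families.

### Lemma

*(Sadatsafavi, Lee, and Petkau 2024.)* Let $F$ and $G$ belong to a quantile-identifiable family of continuous, strictly increasing CDFs on $[0,1]$. If they have the same $\{m,c\}$, then $F=G$.

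### Proof

Define

$$L_F(u):=\int_0^u Q_F(t)\,dt=P(Y=1,\ U\le u),$$

so that $L_F(0)=0$, $L_F(1)=m$, and $L_F'=Q_F$. Averaging over $u$ amounts to replacing $u$ by the rank of another, independent individual. Since ranks and risks are ordered alike,

$$\int_0^1 L_F(u)\,du=P(Y_2=1,\ \pi_2\le\pi_1)=\tfrac12 m^2+m(1-m)(1-c). \tag{1}$$

The two terms correspond to $Y_1=1$ and $Y_1=0$. Given two cases, $\pi_2\le\pi_1$ has probability $1/2$ by symmetry, as ties have probability zero. Given that individual 2 is a case and individual 1 a control, it has probability $1-c$ by definition.

Since $F$ and $G$ share $\{m,c\}$, the continuous function $D:=L_F-L_G$ vanishes at $0$ and $1$ and has integral zero. It therefore also vanishes at some $v\in(0,1)$. By Rolle's theorem, $D'=Q_F-Q_G$ has a zero in $(0,v)$ and another in $(v,1)$. Thus $F$ and $G$ share two quantiles, and $F=G$. ∎

### Implementation

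The numerical algorithms of Sadatsafavi, Lee, and Petkau (2024) solve two equations in the CDF, and both can be recovered here. The first is the standard identity $\int_0^1F(x)\,dx=1-m$. For the second, the probability in (1) equals

$$\mathbb{E}\big(\pi_2\,\mathbf{1}\{\pi_2\le\pi_1\}\big)=\tfrac12\,\mathbb{E}\min(\pi_1,\pi_2)=\tfrac12\int_0^1(1-F(x))^2\,dx.$$

Expanding the square and using (1) gives their equation

$$\int_0^1F^2(x)\,dx=1-2cm+(2c-1)m^2.$$

As a check, uniformly distributed risks have $m=1/2$ and $L_F(u)=u^2/2$. Both this equation and (1) then give $c=5/6$.

### Remarks

The proof uses the family only in its last sentence. What precedes shows that *any* two continuous, strictly increasing CDFs on $[0,1]$ with the same mean and c-statistic agree at two or more interior points. It also covers CDFs without a density, which the hypotheses allow and for which the original calculation would have to be restated with Stieltjes integrals.

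The lemma could also be assembled from the theory of stochastic orders. With equal means, a single crossing of the CDFs gives convex order (the cut criterion of Karlin and Novikoff 1963). Convex order gives ordered Lorenz curves, and hence ordered Gini indices and c-statistics; Delong and Wüthrich (2026) review these links for calibrated predictors. One must then verify that the last ordering is strict. Our argument can be seen as the contrapositive of this chain, with Rolle's theorem replacing the ordering results and the check of strictness.

Finally, continuity and strict monotonicity are not essential. The Appendix, which is not needed for the lemma, extends the argument to CDFs with jumps or flat stretches.

## Appendix

Let $F$ be any distribution on $[0,1]$ with $0<m<1$, and let tied risks count one half in $c$, as is customary. For $u\in(0,1)$, put $Q_F(u):=\inf\{x:F(x)\ge u\}$. The $u$-quantiles of $F$ are the points of the interval $[Q_F(u-),Q_F(u+)]$, whose endpoints are the one-sided derivatives of $L_F$ at $u$. We show that two such distributions $F$ and $G$ with the same $\{m,c\}$ have a common $u$-quantile at each of two distinct levels $u$.

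With $(U,\pi,Y)$ generated as before, the area under $L_F$ is $P(Y_2=1,\ U_2\le U_1)$. Given two cases, $U_2\le U_1$ has probability $1/2$ by symmetry. Now suppose that $Y_2=1$ and $Y_1=0$. If the risks differ, the ranks are ordered as the risks are. If both risks equal an atom $x$, the ranks are conditionally independent and uniform on $\{u:Q_F(u)=x\}$, so either order has probability $1/2$. Hence $U_2\le U_1$ has conditional probability $1-c$, and the area is again the right-hand side of (1).

As before, $D=L_F-L_G$ vanishes at $0$, at $1$, and at some $v\in(0,1)$. It therefore has a local extremum in each of $(0,v)$ and $(v,1)$. At a local maximum $u$, the signs of the one-sided derivatives of $D$ give

$$Q_G(u-)\le Q_F(u-)\le Q_F(u+)\le Q_G(u+),$$

so every $u$-quantile of $F$ is a $u$-quantile of $G$. At a local minimum, the same holds with $F$ and $G$ interchanged. This gives the two required levels.
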